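# A Short Convergence Proof for a Primal-Dual Interior Point Method with Wide Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Tunçel's convergence theorem for a wide-neighborhood primal-dual algorithm on strictly feasible linear programs. As in the original theorem, the constant that phases out the centering parameter must be large enough, depending on the data. The algorithm then needs $O(nt)$ iterations to reduce the duality gap from $2^t$ to $2^{-t}$, and it is 1-step Q-quadratically convergent if the optimal solution is non-degenerate. Both conclusions follow from one lower bound on the step size.

**Keywords:** Linear programming, interior point methods, wide neighborhoods, error bounds, quadratic convergence.

## 1 Introduction

Proofs of fast local convergence for interior point methods usually rest on a separate study of the Newton system near the optimal set. Zhang, Tapia and Dennis [ZTD92] obtained quadratic convergence for non-degenerate problems, where the Jacobian of the optimality conditions is nonsingular at the solution. Zhang and Tapia [ZT90] combined this rate with a polynomial bound. Tunçel [Tu92, Theorem 4.3] achieved an $O(nt)$ bound and, under non-degeneracy, 1-step Q-quadratic convergence, with a single projection per iteration. His proof uses the limit point theorem of Güler and Ye [GY93], splits the variables by the optimal partition, and estimates four blocks of the search direction.

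For degenerate problems, Mehrotra [Meh93] and Ye, Güler, Tapia and Zhang [YGTZ93] estimated the affine scaling direction through the optimal partition and weighted least squares problems. A textbook account is in Wright [Wr97, Chapter 7]. More recently, Nesterov [Ne24] gave explicit estimates in the non-degenerate case by block elimination with the optimal basis.

Two other works are closest to our approach. Tseng [Ts00] proved superlinear convergence from error bounds on the distance to the solution set, and we follow that idea in comparing an iterate with a nearby optimal solution. Nesterov and Tunçel [NT16] avoid sorting the variables into large and small ones. In their Lemma 6 and Corollary 4 they bound the predictor direction by noting that a feasible displacement which does not worsen the objective is short when the optimum is sharp. We apply this observation to the step that the algorithm itself takes.

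In this paper, we reprove Tunçel's theorem, for strictly feasible problems and a sufficiently large data dependent parameter $\rho$, in two steps.

1. The displacement from the iterate to a nearby optimal solution solves the Newton system with a slightly different right-hand side. Comparing the two solutions shows that every step size is $\Omega(1/n)$, which gives the iteration bound.
2. If the optimal solution is unique, two consecutive iterates are within $O(\mu)$ of it, where $n\mu$ is the duality gap. Since the step size is not small, the search direction is $O(\mu)$, which gives the quadratic rate.

No limit points, Jacobian inverses or block estimates are needed. The first step also supplies a case that is not worked out in [Tu92]. There the iteration bound is derived for a fixed centering parameter, and the remaining iterations are referred to the quadratic convergence argument, which assumes non-degeneracy. Our bound covers all iterations, whether or not the problem is degenerate.

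Section 2 describes the algorithm. Section 3 proves two elementary inequalities, and section 4 contains the two steps above. We use without proof only linear programming duality and the fact that a polyhedron is the sum of a polytope and a finitely generated cone (see [Sc86, Chapter 7]).

## 2 The Primal-Dual Algorithm in a Wide Neighborhood

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider the dual pair

$$
\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge 0\},\qquad
\text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.
$$

Let $\mathcal F$ be the polyhedron of feasible pairs $z=(x,s)$, with $y$ suppressed. Throughout the paper we assume that $\mathcal F_o:=\{z\in\mathcal F: z>0\}$ is nonempty. We write $\mu=\mu(z):=x^Ts/n$, $X:=\operatorname{diag}(x)$, $S:=\operatorname{diag}(s)$ and $e:=(1,\dots,1)^T$. By duality, optimal pairs exist, and they are the points of $\mathcal F$ with $x_js_j=0$ for all $j$.

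The difference of two feasible pairs lies in the subspace

$$
\mathcal L:=\ker A\times\operatorname{range}A^T,
$$

and $u^Tw=0$ for all $(u,w)\in\mathcal L$. In particular, if $\bar z$ is optimal, expanding $(x-\bar x)^T(s-\bar s)=0$ gives

$$
n\mu(z)=\bar s^Tx+\bar x^Ts\qquad\text{for all } z\in\mathcal F. \tag{1}
$$

An optimal pair $z^*$ is *non-degenerate* if $x^*+s^*>0$ and the columns of $A$ indexed by the support of $x^*$ form an invertible matrix $B$. Such a pair is the only optimal pair. Indeed, by (1), any optimal $x$ vanishes off that support and any optimal $s$ vanishes on it, so $B$ determines both $x$ and $y$. Uniqueness is the only consequence of non-degeneracy that we use.

Fix $\beta,\bar\gamma\in(0,1)$ and $\rho>0$. The wide neighborhood of the central path is

$$
\mathcal N_\infty^-(\beta):=\{z\in\mathcal F_o:\ x_js_j\ge(1-\beta)\mu\ \text{ for all } j\}.
$$

**Algorithm I** ([Tu92]). Start from $z^0\in\mathcal N_\infty^-(\beta)$. Given $z=z^k$, put $\gamma:=\min\{\bar\gamma,\rho\mu\}$ and let $\Delta z=(\Delta x,\Delta s)$ be the unique element of $\mathcal L$ with

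$$
S\Delta x+X\Delta s=\gamma\mu e-Xs. \tag{2}
$$

Set

$$
\theta:=\Big|\min_j\Delta x_j\Delta s_j\Big|,\qquad
\alpha:=\min\Big\{\frac{\beta\gamma\mu}{\theta},\ \frac1{1+\gamma}\Big\}, \tag{3}
$$

where the first term is $+\infty$ if $\theta=0$. The next iterate is $z^{k+1}=z^+:=z+\alpha\Delta z$.

These are rules (11) and (20) of [Tu92]. There $\Delta x_j\Delta s_j$ is written $(v_p)_j(v-v_p)_j$, and $\rho=Cn^2/\beta$ for a data dependent constant $C$ supplied by the proof.

We begin with the standard one-step computation of [MTY93] and [Tu92].

**Lemma 2.1.** *If $z\in\mathcal N_\infty^-(\beta)$, then $z^+\in\mathcal N_\infty^-(\beta)$ and*

$$
\mu^+:=\mu(z^+)=[1-\alpha(1-\gamma)]\,\mu. \tag{4}
$$

**Proof:** For $a\in[0,\alpha]$ let $z(a):=z+a\Delta z$. By (2),

$$
x_j(a)s_j(a)=(1-a)x_js_j+a\gamma\mu+a^2\Delta x_j\Delta s_j .
$$

Averaging over $j$ gives $\mu(z(a))=(1-a+a\gamma)\mu>0$, and hence (4). By (3) we have $a<1$ and $a\theta\le\beta\gamma\mu$, so

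$$
x_j(a)s_j(a)\ge(1-a)(1-\beta)\mu+a\gamma\mu-a\beta\gamma\mu=(1-\beta)\,\mu(z(a))>0 .
$$

Thus no coordinate vanishes along the segment, and $z^+\in\mathcal N_\infty^-(\beta)$. □

## 3 A Local Norm and an Error Bound

Given $z\in\mathcal F_o$, we measure a direction $d=(u,w)\in\mathcal L$ by the scaled right-hand side that it produces in the Newton system:

$$
\|d\|_z:=\big\|(XS)^{-1/2}(Su+Xw)\big\|_2 .
$$

The first inequality is the usual orthogonality estimate (see [MTY93]), stated for two directions.

**Lemma 3.1.** *If $d=(u,w)$ and $d'=(u',w')$ lie in $\mathcal L$, then $|u_jw'_j|\le\|d\|_z\|d'\|_z$ for all $j$.*

**Proof:** Let $D:=X^{1/2}S^{-1/2}$. The vectors $D^{-1}u$ and $Dw$ are orthogonal and their sum has length $\|d\|_z$, so $\|D^{-1}u\|_2\le\|d\|_z$. Likewise $\|Dw'\|_2\le\|d'\|_z$. Finally, $u_jw'_j=(D^{-1}u)_j(Dw')_j$. □

The second inequality is a special case of Hoffman's error bound [Ho52]. We include a proof.

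**Lemma 3.2.** *There is a constant $K>0$, depending only on $(A,b,c)$, such that for every $z\in\mathcal F$ some optimal pair $z^*$ satisfies $\|z-z^*\|_\infty\le K\mu(z)$.*

**Proof:** Fix an optimal pair $\bar z$. By (1), $\mu$ agrees on $\mathcal F$ with a linear function $\ell$. Writing $\mathcal F$ as a polytope plus a finitely generated cone, we obtain finitely many vectors $g^i$ and a subset $I$ of their indices such that

$$
\mathcal F=\Big\{\bar z+\sum_i\lambda_ig^i:\ \lambda\ge0,\ \sum_{i\in I}\lambda_i\le1\Big\}.
$$

Each $\bar z+g^i$ is feasible, so $\ell(g^i)\ge0$. Let $K$ be the largest ratio $\|g^i\|_\infty/\ell(g^i)$ over the indices with $\ell(g^i)>0$. Such indices exist because $\mathcal F_o\ne\emptyset$.

Given $z=\bar z+\sum_i\lambda_ig^i$ as above, form $z^*$ by deleting the terms with $\ell(g^i)>0$. Then $z^*\in\mathcal F$, $\mu(z^*)=0$, and $\|z-z^*\|_\infty\le K\sum_i\lambda_i\ell(g^i)=K\mu(z)$. □

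## 4 Step Sizes and Convergence

From now on we let

$$
\delta:=\frac{\beta(1-\beta)\bar\gamma}{9}\qquad\text{and assume}\qquad
\rho>\frac{4nK^2}{\beta\delta}. \tag{5}
$$

In the notation of [Tu92], this means any $C>4K^2/(n\delta)$. The threshold does not depend on the starting point or on the required accuracy. Note that (5) implies $\rho\ge K^2$.

**Lemma 4.1.** *Under (5), every iteration of Algorithm I has $\alpha\ge\delta/n$.*

**Proof:** Let $R:=\sqrt{n\mu/(1-\beta)}$. Since $z\in\mathcal N_\infty^-(\beta)$,

$$
\|(XS)^{-1/2}Xs\|_2\le R,\qquad
\|(XS)^{-1/2}r\|_2\le\gamma R\quad\text{whenever }\|r\|_\infty\le\gamma\mu. \tag{6}
$$

So (2) gives $\|\Delta z\|_z\le2R$. If $\gamma=\bar\gamma$, Lemma 3.1 yields $\theta\le4R^2$.

Otherwise $\gamma=\rho\mu$. Take $z^*$ from Lemma 3.2, and put $d=(u,w):=z^*-z\in\mathcal L$ and $h_j:=u_jw_j$. Then $\|h\|_\infty\le K^2\mu^2\le\gamma\mu$. Expanding $(x_j+u_j)(s_j+w_j)=0$ gives

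$$
Su+Xw=-h-Xs, \tag{7}
$$

which is (2) with $-h$ in place of $\gamma\mu e$. Applying (6) to (7), and to the difference of (2) and (7), we get

$$
\|d\|_z\le2R,\qquad\|\Delta z-d\|_z\le2\gamma R .
$$

Now write

$$
\Delta x_j\Delta s_j=h_j+(\Delta x_j-u_j)\Delta s_j+u_j(\Delta s_j-w_j).
$$

By Lemma 3.1, each of the last two terms is at most $4\gamma R^2$ in absolute value. Since $\mu\le R^2$, it follows that $\theta\le9\gamma R^2$.

In both cases $\theta\le9\gamma R^2/\bar\gamma$, that is, $\beta\gamma\mu/\theta\ge\delta/n$. The other term in (3) exceeds $1/2$, and so exceeds $\delta/n$. □

Let $\mu_k:=\mu(z^k)$. By (4) and Lemma 4.1,

$$
\mu_k\le\Big[1-\frac{(1-\bar\gamma)\delta}{n}\Big]^k\mu_0\le\exp\Big(-\frac{(1-\bar\gamma)\delta k}{n}\Big)\mu_0 .
$$

This proves the iteration bound, with no assumption of non-degeneracy.

**Theorem 4.1.** *Let $\rho$ satisfy (5), let $t>0$, and let $z^0\in\mathcal N_\infty^-(\beta)$ have $(x^0)^Ts^0\le2^t$. Then the iterates of Algorithm I remain in $\mathcal N_\infty^-(\beta)$, and*

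$$
(x^k)^Ts^k\le2^{-t}\qquad\text{for all }\ k\ge\frac{2nt}{(1-\bar\gamma)\delta}.
$$

*Thus $O(nt)$ iterations suffice, with a constant that depends only on $\beta$ and $\bar\gamma$.*

Next, suppose that the optimal pair $z^*$ is unique. Since $\mu_k$ decreases to zero, we have $\gamma=\rho\mu$ from some iteration on. Consider such an iteration. By Lemma 3.2 and $\mu^+\le\mu$, both $z$ and $z^+$ lie within $K\mu$ of $z^*$. Therefore

$$
\alpha^2\theta\le\|\alpha\Delta z\|_\infty^2=\|z^+-z\|_\infty^2\le4K^2\mu^2 .
$$

Dividing by $\alpha\ge\delta/n$ and using (5), we obtain

$$
\alpha\theta\le\frac{4nK^2}{\delta}\,\mu^2<\beta\rho\mu^2=\beta\gamma\mu .
$$

So $\alpha$ is not the first term in (3). Hence $\alpha=1/(1+\gamma)$, and (4) becomes $\mu^+=2\gamma\mu/(1+\gamma)$. This proves the quadratic rate.

**Theorem 4.2.** *Let $\rho$ satisfy (5), let $z^0\in\mathcal N_\infty^-(\beta)$, and suppose that the optimal solution is non-degenerate. Then Algorithm I is 1-step Q-quadratically convergent: $\mu_k\to0$, and as soon as $\mu_k\le\bar\gamma/\rho$,*

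$$
\mu_{k+1}=\frac{2\rho\mu_k^2}{1+\rho\mu_k}\le2\rho\mu_k^2 .
$$

Theorems 4.1 and 4.2 together give Theorem 4.3 of [Tu92]. With $\rho=Cn^2/\beta$, the last inequality is the estimate $(x^{k+1})^Ts^{k+1}\le(2Cn/\beta)[(x^k)^Ts^k]^2$ found there.

**Remark:** Under the hypotheses of Theorem 4.2, the iterates themselves converge Q-quadratically. By (1),

$$
n\mu=(s^*)^T(x-x^*)+(x^*)^T(s-s^*)\le\|z^*\|_1\|z-z^*\|_\infty .
$$

Together with Lemma 3.2, this shows that $\mu_k$ and $\|z^k-z^*\|_\infty$ are within constant factors of each other.

**Remark:** If $\theta$ is replaced by $\max_j|\Delta x_j\Delta s_j|$, both theorems hold for the two-sided neighborhood $\{z\in\mathcal F_o:\|Xs-\mu e\|_\infty\le\beta\mu\}$. The proof of Lemma 2.1 then also gives $x_j(a)s_j(a)\le(1+\beta)\mu(z(a))$, and the estimates of this section already bound absolute values.

## 5 Conclusion

For strictly feasible problems and $\rho$ as in (5), both parts of Tunçel's theorem come from the inequality $\alpha\ge\delta/n$. It gives the $O(nt)$ bound directly. When the optimal solution is unique, it also converts the bound on the distance between consecutive iterates into a bound on the search direction, and the quadratic rate follows. There is no circularity in the choice of $\rho$, because neither $\delta$ nor $K$ depends on it.

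As in [Tu92], the threshold for $\rho$ depends on the data and may be very large. We have not treated the adaptive choice of $\rho$ in section 4.1 of that report, and we make no claim of a quadratic rate for degenerate problems.
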